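\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Div}{\operatorname{div}}

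\begin{document}

\title{The cost of uniform ergodicity for time-changed Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A state-dependent time change can make a Markov chain Monte Carlo sampler uniformly ergodic. We ask how long the underlying base process must run, on average, before the time-changed process has mixed in total variation. For every large $d$ we construct a mixture of standard Gaussians on $\R^d$ with Poincar\'e constant $O(\log d)$ on which the overdamped Langevin diffusion needs base time $\Omega(d)$, even from a typical starting point. This holds for every speed function that is $C^2$, integrable under the target and bounded away from zero. On this target the bound is optimal up to a constant for $e^{d/\log d}$-warm starts, and up to a factor $\log d$ for arbitrary starts. For the same target and speed functions, the Zig-Zag process and other kinetic samplers with standard velocity distributions need base time $\Omega(\sqrt d)$. Random walk Metropolis with isotropic Gaussian proposals needs $\Omega(d^2/\log^2 d)$ iterations, whatever its step size. The centres of the mixture lie on a flat torus that is wound tightly inside a ball.
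\end{abstract}

\maketitle

\section{Introduction}

Markov chain Monte Carlo (MCMC) samplers that move locally are rarely uniformly ergodic on $\R^d$, because a distant starting point takes a long time to forget. A \emph{time change} can repair this. One runs a \emph{base process} $Y$ whose stationary distribution is proportional to $s\mu$, where $\mu$ is the target, and traverses its path at the state-dependent \emph{speed} $s$. The resulting process $X$ is $\mu$-stationary. \citet{BV} develop this framework for general Markov processes and give conditions on $s$ under which $X$ is geometrically or uniformly ergodic.

We study how good a quantitative version of such results can be. Multiplying $s$ by a constant shortens the mixing time of $X$ without saving any computation, so we measure the mixing time on the clock of $Y$. The benchmark is the Langevin diffusion with no time change. If $\mu$ has Poincar\'e constant $\CP$ and the initial density with respect to $\mu$ is at most $M$, it mixes in time $O(\CP\log M)$. In high dimension, $\log M$ is often of order $d$. The familiar examples in which this factor is needed start the process far out in the tails. These are the situations that a time change fixes cheaply, since the tails carry little mass. One might therefore hope that the best speed function gives uniform mixing at cost $\CP$, up to logarithms in $d$.

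We show that this fails by a factor of order $d/\log d$. In our example the slow starting points are typical points of $\mu$. The lower bound holds even for speed functions designed with full knowledge of the target, which may be extremely large in regions of low density.

\subsubsection*{Related work}
Tempered Langevin diffusions, for which $s$ is a negative power of the target density, were studied by \citet{RS} and \citet{FR}. Sharp ergodicity thresholds for polynomial tails have recently been obtained by \citet{MX}, and by \citet{Zhou} for a random walk Metropolis base chain. Zhou also stresses that uniform ergodicity does not control the number of iterations from a remote starting point. Another line of work optimises the diffusion coefficient or the biasing potential, with the spectral gap \citep{LPRSS,CTZ} or the asymptotic variance \citep{CLSV} as objective. Neither objective detects the obstruction studied here, since both are already well behaved on our example when $s=1$.

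The dependence of Langevin algorithms on their initialisation under a Poincar\'e inequality is analysed by \citet{CELSZ}. \citet{MFHBE} prove lower bounds for a fixed dynamics by starting it in the tails. We know of no earlier result in which the cost of mixing exceeds $\CP$ by a power of $d$ for all speed functions at once.

Our tools are classical. We use the forward--backward martingale decomposition of \citet{LZ}, in the spirit of the bounds of \citet{Var} and \citet{Carne} and of its use in metric geometry by \citet{NPSS}. Flat tori whose dual lattice has no short vector were used by \citet{KN} to prove non-embeddability theorems. We place such a torus in $\R^d$ with random Fourier features \citep{RR}. The sampling of frequencies from a discrete Gaussian follows \citet{AR} and rests on estimates that go back to \citet{Ban}. Our contribution is to combine these ideas into a target whose slow mixing survives every time change.

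\subsubsection*{Contributions and organisation of the paper}
\begin{itemize}
\item Section~\ref{sec:framework} defines the cost of a time change and the three classes of base processes that we consider.
\item Section~\ref{sec:general} gives a geometric condition on $\mu$ that bounds the cost from below for every admissible speed function (Theorem~\ref{thm:general}).
\item Section~\ref{sec:example} constructs the target. The main result is Theorem~\ref{thm:main}, the $\Omega(d)$ bound for reversible diffusions. Corollary~\ref{cor:minimax} deduces that, in the worst case over targets, time changes improve the bound $\CP\log M$ by at most a constant factor when $M$ is large and $\log M\le d/\log d$. Theorems~\ref{thm:kinetic} and~\ref{thm:rwm} treat kinetic samplers and random walk Metropolis.
\item Section~\ref{sec:space} shows that every smooth diffeomorphism mapping the standard Gaussian to our target has a Jacobian of large operator norm.
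\item Section~\ref{sec:discussion} discusses limitations and open questions. The longer proofs are in the appendices.
\end{itemize}

\section{Framework}\label{sec:framework}

Throughout, $\mu$ is a probability measure on $\R^d$ with a smooth positive density, also denoted by $\mu$. Its Poincar\'e constant $\CP(\mu)$ is the least constant such that $\Var_\mu(f)\le \CP(\mu)\,\mu(|\nabla f|^2)$ for all bounded smooth $f$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $Z$ for a standard Gaussian vector in $\R^d$, and total variation distances take values in $[0,1]$.

\subsection{Time changes and their cost}

We use Assumption~2.1 of \citet{BV}, with enough smoothness added to define the diffusions below.

\begin{assumption}\label{ass:speed}
The speed function $s:\R^d\to(0,\infty)$ is $C^2$, with $\inf s>0$ and $\mu(s)<\infty$. We call such a function \emph{admissible}.
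\end{assumption}

Given a base process $Y$ with stationary distribution $\tilde\mu=s\mu/\mu(s)$, set
\[
X_t=Y_{r(t)},\qquad r(t)=\int_0^t s(X_u)\,\dd u .
\]
If $Y$ satisfies a law of large numbers for all $\tilde\mu$-integrable functions from every starting point, then $\mu$ is stationary for $X$ \citep[Theorem~2.3]{BV}. Producing $X$ up to time $t$ requires $Y$ up to time $r(t)$, and in stationarity $\E\, r(t)=\mu(s)t$.

\begin{definition}
A probability measure $\pi$ is \emph{$M$-warm} if $\pi\le M\mu$. Every probability measure is $\infty$-warm. Write $\pi P_t$ for the law of $X_t$ when $X_0\sim\pi$. The \emph{cost} of $s$ is
\[
\cK(s,M)=\mu(s)\,\inf\bigl\{t\ge0:\ \|\pi P_t-\mu\|_{\TV}\le \tfrac14\text{ for every $M$-warm }\pi\bigr\}.
\]
\end{definition}

The cost does not change when $s$ is multiplied by a constant, and it is non-decreasing in $M$. When $X$ is Markov, it is uniformly ergodic if and only if $\cK(s,\infty)<\infty$.

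\subsection{Base processes}

\begin{example}[Reversible diffusions]\label{ex:diff}
Let $A$ be a $C^2$ field of symmetric matrices with $0\prec A\preceq I$, and let $Y$ have generator $\tilde\mu^{-1}\Div(\tilde\mu A\nabla\,\cdot\,)$. The overdamped Langevin diffusion is the case $A=I$. The process $X$ has generator
\[
\cL f=\mu^{-1}\Div(s\mu A\nabla f)
\]
and is $\mu$-reversible. It does not explode, because cut-off functions $\chi(x/n)$ have energy $O(\mu(s)/n^2)$, which implies recurrence \citep[Theorem~1.6.3]{FOT}. For $A=I$ and $s=1$, the standard estimate $\|\pi P_t-\mu\|_{\TV}\le\frac12\sqrt M e^{-t/\CP(\mu)}$ gives
\begin{equation}\label{eq:benchmark}
\cK(1,M)\le \tfrac12\CP(\mu)\log(4M).
\end{equation}
\end{example}

\begin{example}[Kinetic processes]\label{ex:kin}
Let $(Y,W)$ be a Markov process with $\dd Y_t=W_t\,\dd t$ that satisfies the above law of large numbers with respect to $\tilde\mu\otimes\nu$. Assume that
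\begin{equation}\label{eq:subgauss}
\int e^{\langle u,w\rangle}\nu(\dd w)\le e^{|u|^2/2}\qquad\text{for all }u\in\R^d.
\end{equation}
This condition holds for the uniform law on $\{\pm1\}^d$, used by the Zig-Zag process \citep{BFR}. It also holds for the standard Gaussian, used by the Bouncy Particle Sampler, randomised Hamiltonian Monte Carlo and the underdamped Langevin diffusion. The time-changed process $(X,V)$ satisfies $\dd X_t=s(X_t)V_t\,\dd t$ and has stationary law $\mu\otimes\nu$. Here $\pi P_t$ denotes the law of the position $X_t$ when $(X_0,V_0)\sim\pi\otimes\nu$.
\end{example}

\begin{example}[Random walk Metropolis]\label{ex:rwm}
Let $Y$ attempt moves at rate one. From $x$ it proposes $y=x+hZ$, with $h>0$ fixed, and accepts with probability $\min\{1,\tilde\mu(y)/\tilde\mu(x)\}$. Then $X$ attempts the same moves at rate $s$ and is $\mu$-reversible. This is Algorithm~1 of \citet{BV} with a random walk kernel, and $\mu(s)t$ is the stationary mean number of iterations up to time $t$.
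\end{example}

\section{A lower bound for all speed functions}\label{sec:general}

The following condition involves only the target.

\begin{assumption}\label{ass:geom}
There are $\ell,R,\varepsilon>0$, $M>1$, and a decomposition $\mu=\sum_{j=1}^n p_j\mu_j$ into probability measures with all $p_j\ge1/M$. There are also bounded smooth functions $f_0,f_1,\dots,f_n$ such that:
\begin{enumerate}
\item $|\nabla f_0|\le1$ on $\R^d$, and $\mu(f_0>2\ell)\le\varepsilon$;
\item $|\nabla f_j|\le1$ on $\{f_0<3\ell\}$, for each $j\ge1$;
\item $\mu_j(f_j>3R)\le\varepsilon$ and $\mu(f_j<4R)\le\varepsilon$, for each $j\ge1$.
\end{enumerate}
\end{assumption}

One should picture $\{f_0<3\ell\}$ as a tube around the typical set, and $f_j$ as the distance to the $j$th piece of $\mu$ measured \emph{inside the tube}. Nothing is required of $\nabla f_j$ outside the tube, so $R$ may far exceed the Euclidean diameter of the typical set. Define
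\[
\cD(t)=\sum_{j=1}^n p_j\|\mu_jP_t-\mu\|_{\TV}.
\]
Each $\mu_j$ is $M$-warm, so $\cD(t)$ is a lower bound on the distance from the worst $M$-warm start. By convexity it is also a lower bound on the distance from an average start:
\begin{equation}\label{eq:typical}
\cD(t)\le\int\|\delta_xP_t-\mu\|_{\TV}\,\mu(\dd x).
\end{equation}

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{ass:speed} and~\ref{ass:geom} hold, and let $t\ge0$.
\begin{enumerate}
\item For the diffusions of Example~\ref{ex:diff},
\[
\cD(t)\ge1-3\varepsilon-\frac1M-\mu(s)\,t\,\Bigl(\frac{13}{\ell^2}+\frac{8\log M}{R^2}\Bigr).
\]
\item For the kinetic processes of Example~\ref{ex:kin},
\[
\cD(t)\ge1-3\varepsilon-\mu(s)\,t\,\Bigl(\frac1\ell+\frac{\sqrt{2\log(2M)}}{R}\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The two terms in each bracket correspond to two ways of forgetting the initial piece. A speed function may open a short cut outside the tube, but a reversible diffusion needs base time of order $\ell^2$ to reach it. Otherwise the process must cover a distance $R$ inside the tube, which takes base time of order $R^2/\log M$.

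\section{A Gaussian mixture along a flat torus}\label{sec:example}

\subsection{The target}

From now on $d\ge d_0$, where $d_0$ is a sufficiently large universal constant. Set
\[
k=\Bigl\lfloor\frac{d}{200\log d}\Bigr\rfloor,\qquad \ell=2\sqrt d,\qquad M_d=e^{d/\log d}.
\]
By the Conway--Thompson theorem \citep[Chapter~II, Theorem~9.5]{MH}, there are self-dual lattices in $\R^k$ whose non-zero vectors have squared length at least $(1-o(1))k/(2\pi e)$. Fix a self-dual lattice $\Lambda\subset\R^k$ with
\begin{equation}\label{eq:lattice}
|v|\ge\sqrt k/5\qquad\text{for all }v\in\Lambda\setminus\{0\}.
\end{equation}
The torus $\T=\R^k/\Lambda$ has volume one, and we write $\|\theta\|=\operatorname{dist}(\theta,\Lambda)$ for $\theta\in\T$.

\begin{lemma}\label{lem:embed}
There is a smooth map $\Phi:\T\to\R^d$ with $|\Phi|\le36\sqrt d$ such that
\begin{align}
|\Phi(\theta)-\Phi(\theta')|&\le4000\,\ell\,\|\theta-\theta'\|&&\text{for all }\theta,\theta',\label{eq:lip}\\
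|\Phi(\theta)-\Phi(\theta')|&\ge13\,\ell&&\text{whenever }\|\theta-\theta'\|\ge1.\label{eq:sep}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:embed}.
\end{proof}

Our target is the mixture of standard Gaussians
\[
\mu^{(d)}=\text{law of }\Phi(\Theta)+Z,\qquad\text{where $\Theta$ is uniform on $\T$ and independent of $Z$}.
\]
Two typical points of $\mu^{(d)}$ are at Euclidean distance $O(\sqrt d)$. By \eqref{eq:sep}, however, a path that joins them and stays within $6\ell$ of $\Phi(\T)$ has length at least of order $\sqrt{dk}$.

\begin{proposition}\label{prop:target}
We have $\CP(\mu^{(d)})\le C\log d$. Moreover, $\mu^{(d)}$ satisfies Assumption~\ref{ass:geom} with
\[
\ell=2\sqrt d,\qquad R=\ell\sqrt k/100,\qquad M=e^{13k}\le M_d,\qquad\varepsilon=2^{1-k}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:target}.
\end{proof}

\subsection{Diffusion processes}

\begin{theorem}\label{thm:main}
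Let $\mu=\mu^{(d)}$. For every admissible $s$ and every diffusion of Example~\ref{ex:diff},
\[
\cD(t)\ge1-2^{3-k}-C\,\frac{\mu(s)\,t}{d}\qquad\text{for all }t\ge0.
\]
In particular,
\[
\cK(s,\infty)\ge\cK(s,M_d)\ge c\,d.
\]
For the Langevin diffusion with no time change, $\cK(1,M_d)\le Cd$.
\end{theorem}
\begin{proof}
With the parameters of Proposition~\ref{prop:target}, both $\ell^2$ and $R^2/\log M$ are constant multiples of $d$, and $3\varepsilon+1/M\le2^{3-k}$. Theorem~\ref{thm:general}(1) gives the first display. Hence $\cD(t)>1/4$ whenever $\mu(s)t\le cd$, which gives the second. The last claim follows from \eqref{eq:benchmark}.
\end{proof}

\begin{remark}
By \eqref{eq:typical}, if $\mu(s)t=o(d)$ then $\|\delta_xP_t-\mu\|_{\TV}=1-o(1)$ for all $x$ outside a set of $\mu$-measure $o(1)$. The theorem also constrains the constants in any uniform ergodicity estimate. Suppose that $\mu(s)=1$ and $\sup_x\|\delta_xP_t-\mu\|_{\TV}\le Ke^{-\gamma t}$ for all $t$. Then $K\ge\frac12e^{c\gamma d}$. Thus keeping the rate $\gamma=1/\CP(\mu)$ of the original diffusion forces $K\ge\frac12e^{cd/\log d}$.
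\end{remark}

We can now determine, up to constants, the worst-case cost of the best time change over a wide range of $M$.

\begin{corollary}\label{cor:minimax}
Let the base process be the overdamped Langevin diffusion. There is a universal $M_0$ such that, for $d\ge d_0$ and $M_0\le M\le e^{d/\log d}$,
\[
c\log M\ \le\ \sup_\mu\ \inf_{s}\ \frac{\cK(s,M)}{\CP(\mu)}\ \le\ \tfrac12\log(4M).
\]
The supremum is over targets on $\R^d$ with $\CP(\mu)<\infty$, and the infimum is over admissible $s$.
\end{corollary}
\begin{proof}
The upper bound is \eqref{eq:benchmark}. Take $M_0=M_{d_0}$ and let $d'\le d$ be the largest integer with $M_{d'}\le M$. Then $d'\ge d_0$ and $d'/\log d'\ge\frac12\log M$. The product $\mu=\mu^{(d')}\otimes\cN(0,I_{d-d'})$ has $\CP(\mu)\le C\log d'$. It satisfies Assumption~\ref{ass:geom} with the parameters of $\mu^{(d')}$, using functions of the first $d'$ coordinates. Theorem~\ref{thm:general}(1) then gives $\cK(s,M)\ge cd'\ge c\,\CP(\mu)\log M$.
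\end{proof}

For arbitrary starting points, a standard drift argument shows that at most a logarithm is lost in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:upper}
Let $\mu$ be a mixture of standard Gaussians whose centres lie in $\{|x|\le\varrho\}$, where $\varrho\ge\sqrt d$. For the overdamped Langevin diffusion, the speed function $s(x)=1+(|x|/\varrho-20)_+^3$ is admissible and satisfies $\cK(s,\infty)\le C\varrho^2\,\CP(\mu)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For $\mu^{(d)}$ we conclude that $cd\le\inf_s\cK(s,\infty)\le Cd\log d$. Among all such mixtures with $\varrho=36\sqrt d$, the supremum of $\inf_s\cK(s,\infty)/\CP(\mu)$ lies between $cd/\log d$ and $Cd$.

\subsection{The Zig-Zag process and other kinetic samplers}

\begin{theorem}\label{thm:kinetic}
Let $\mu=\mu^{(d)}$. For every admissible $s$ and every process of Example~\ref{ex:kin},
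\[
\cD(t)\ge1-2^{3-k}-C\,\frac{\mu(s)\,t}{\sqrt d}\qquad\text{for all }t\ge0.
\]
In particular, $\cK(s,\infty)\ge\cK(s,M_d)\ge c\sqrt d$.
\end{theorem}
\begin{proof}
Insert the parameters of Proposition~\ref{prop:target} into Theorem~\ref{thm:general}(2).
\end{proof}

The bound does not depend on how the velocity is updated. It therefore cannot be avoided by tuning the refreshment rate or the friction together with $s$.

\subsection{Markov jump processes}

For random walk Metropolis the cost counts evaluations of the density, and we can also allow the step size to be optimised.

\begin{theorem}\label{thm:rwm}
Let $\mu=\mu^{(d)}$ and consider Example~\ref{ex:rwm}.
\begin{enumerate}
\item For every admissible $s$ and every $h>0$, we have $\cK(s,M_d)\ge c\,d^2/\log^2d$. If $h\le d^{-1/2}$, then $\cK(s,M_d)\ge c\,d^2$.
\item For $s=1$ and $h=d^{-1/2}$, the spectral gap is at least $c/(d\log d)$, and $\cK(1,M_d)\le Cd^2$.
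\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rwm}.
\end{proof}

\section{Connection to space transformations}\label{sec:space}

\citet[Section~5]{BV} compare time changes with the changes of variables of \citet{JG}. Let $H$ be a smooth diffeomorphism of $\R^d$ such that $H(Z)\sim\mu^{(d)}$, for instance the Knothe--Rosenblatt map. Let $Y$ be the Ornstein--Uhlenbeck process and put $X_t=H(Y_t)$. By the Gaussian logarithmic Sobolev inequality and Pinsker's inequality,
\begin{equation}\label{eq:OU}
\|\pi P_t-\mu^{(d)}\|_{\TV}\le e^{-t}\sqrt{\tfrac12\log M_d}\qquad\text{for every $M_d$-warm }\pi.
\end{equation}
So this process mixes from $M_d$-warm starts in base time at most $\log d$, whereas every admissible time change of the Langevin diffusion needs $cd$. The next result shows that $H$ achieves this only by stretching space strongly.

\begin{proposition}
The Jacobian matrix $J_H$ of any such $H$ satisfies $\E\|J_H(Z)\|_{\mathrm{op}}^2\ge c\,d/\log d$.
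\end{proposition}
\begin{proof}
We may assume that the expectation is finite. Let $\mu=\mu^{(d)}$ and $\Sigma=(J_HJ_H^{\top})\circ H^{-1}$. The process $H(Y)$ has generator $\mu^{-1}\Div(\mu\Sigma\nabla\,\cdot\,)$. Choose a smooth $s$ with $\|\Sigma\|_{\mathrm{op}}+1\le s\le\|\Sigma\|_{\mathrm{op}}+2$. Then $s$ is admissible, and $H(Y)$ is the process of Example~\ref{ex:diff} with $A=\Sigma/s$. Theorem~\ref{thm:main} and \eqref{eq:OU} give $cd\le(\E\|J_H(Z)\|_{\mathrm{op}}^2+2)\log d$.
\end{proof}

\section{Discussion}\label{sec:discussion}

A time change can remove the delay caused by starting in the tails. It cannot, in general, remove the factor $\log M$ that separates the relaxation time from the mixing time, because this factor can come from the geometry of the typical set. Our results concern convergence in distribution. They do not limit the use of time changes for estimating expectations. On $\mu^{(d)}$, the Langevin asymptotic variance of any $f\in L^2(\mu)$ is already at most $C\log d\,\Var_\mu(f)$.

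Several questions remain. We do not know whether a cost of order $d$ can be forced with a bounded Poincar\'e constant, and we have no matching upper bound for kinetic samplers. The Hessian of $-\log\mu^{(d)}$ is at most $I$, but we do not prove a dimension-free lower bound on it. Velocity-dependent speed functions and gradient-based Metropolis kernels are not covered. Finally, our constants are far from optimised, and the results should be read asymptotically in $d$.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\PP$ be the law of the stationary time-changed process, and let $\PP_j$ be its law when $X_0\sim\mu_j$. Then $\PP=\sum_jp_j\PP_j$ and $n\le M$. Fix $t$ and define the events
\[
B=\Bigl\{\max_{1\le j\le n}\bigl(f_j(X_t)-f_j(X_0)\bigr)\ge R\Bigr\},\qquad
G=\bigl\{f_0(X_u)<3\ell\text{ for all }u\le t\bigr\}.
\]
By Assumption~\ref{ass:geom}(3), $\PP_j(f_j(X_t)\ge4R)\le\varepsilon+\PP_j(B)$. Comparing $\mu_jP_t$ and $\mu$ on the set $\{f_j<4R\}$, and averaging over $j$, we obtain
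\begin{equation}\label{eq:reduction}
\cD(t)\ge1-2\varepsilon-\PP(B).
\end{equation}

\subsection{Reversible processes}

For a bounded smooth function $f$ and $\lambda>0$, put
\[
\Gamma f=\cL(f^2)-2f\cL f,\qquad
\Psi_\lambda f=\tfrac12\bigl(e^{-\lambda f}\cL e^{\lambda f}+e^{\lambda f}\cL e^{-\lambda f}\bigr),
\]
where $\cL$ is the generator of $X$.

\begin{lemma}\label{lem:rev}
Let $X$ be as in Example~\ref{ex:diff} or~\ref{ex:rwm}, and suppose Assumptions~\ref{ass:speed} and~\ref{ass:geom} hold. Set $\lambda=4\log M/R$. Let $\sigma>0$ be such that $\Gamma f_0\le2\sigma^2s$ on $\R^d$, and $\Psi_\lambda f_j\le\sigma^2\lambda^2s$ on $\{f_0<3\ell\}$ for every $j\ge1$. Then
\[
\PP(B)\le\varepsilon+\frac1M+\sigma^2\mu(s)\,t\,\Bigl(\frac{13}{\ell^2}+\frac{8\log M}{R^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\hat X$ be the right-continuous version of $(X_{t-u})_{0\le u\le t}$. By reversibility it has the same law as $X$ on $[0,t]$.

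\emph{Step 1: staying in the tube.} The local martingale
\[
N_u=f_0(X_u)-f_0(X_0)-\int_0^u\cL f_0(X_w)\,\dd w
\]
has $\E\langle N\rangle_t=t\,\mu(\Gamma f_0)\le2\sigma^2\mu(s)t$, so it is a square-integrable martingale. Define $\hat N$ in the same way from $\hat X$. The integrals of $\cL f_0$ cancel in the identity
\[
2\bigl(f_0(X_u)-f_0(X_0)\bigr)=N_u-\hat N_t+\hat N_{t-u},
\]
which holds almost surely at all times $u$ at which $X$ does not jump. By right-continuity and Doob's $L^2$ inequality,
\[
\E\sup_{u\le t}|f_0(X_u)-f_0(X_0)|^2\le\tfrac14(2+1+2)^2\,\E N_t^2\le13\,\sigma^2\mu(s)t.
\]
Together with Assumption~\ref{ass:geom}(1), this gives $\PP(G^c)\le\varepsilon+13\sigma^2\mu(s)t/\ell^2$.

\emph{Step 2: moving inside the tube.} Fix $j\ge1$ and write $f=f_j$. For any real $a$,
\[
\exp\Bigl(a\bigl(f(X_u)-f(X_0)\bigr)-\int_0^u(e^{-af}\cL e^{af})(X_w)\,\dd w\Bigr)
\]
is a positive local martingale, so its mean at time $t$ is at most one. Apply this to $X$ with $a=\lambda$ and to $\hat X$ with $a=-\lambda$. The Cauchy--Schwarz inequality bounds the expectation of the geometric mean of these two variables:
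\[
\E\exp\Bigl(\lambda\bigl(f(X_t)-f(X_0)\bigr)-\int_0^t\Psi_\lambda f(X_u)\,\dd u\Bigr)\le1.
\]
Let $T=R/(2\sigma^2\lambda)$. On $G\cap\{r(t)\le T\}$ the integral is at most $\sigma^2\lambda^2T=\lambda R/2$. Hence
\[
\PP\bigl(f_j(X_t)-f_j(X_0)\ge R,\ G,\ r(t)\le T\bigr)\le e^{-\lambda R/2}=M^{-2}.
\]
Summing over $j$ gives $\PP(B,\,G,\,r(t)\le T)\le1/M$. Finally, Markov's inequality gives
\[
\PP(r(t)>T)\le\frac{\mu(s)t}{T}=\frac{8\sigma^2\mu(s)t\log M}{R^2}.\qedhere
\]
\end{proof}

For diffusions, $\Gamma f=2s\langle\nabla f,A\nabla f\rangle$ and $\Psi_\lambda f=\lambda^2s\langle\nabla f,A\nabla f\rangle$. The lemma therefore applies with $\sigma=1$, and part~(1) of the theorem follows from \eqref{eq:reduction}.

\subsection{Kinetic processes}

Let $V\sim\nu$ and let $u_0,\dots,u_n$ be vectors of length at most one. By \eqref{eq:subgauss},
\[
\E|\langle u_0,V\rangle|\le1,\qquad\E\max_{1\le j\le n}|\langle u_j,V\rangle|\le\sqrt{2\log(2M)}.
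\]
For smooth $f$ we have $\frac{\dd}{\dd u}f(X_u)=s(X_u)\langle\nabla f(X_u),V_u\rangle$ for almost every $u$. Under $\PP$, $(X_u,V_u)\sim\mu\otimes\nu$ for each $u$. Therefore
\[
\E\sup_{u\le t}|f_0(X_u)-f_0(X_0)|\le\mu(s)t,
\]
and so $\PP(G^c)\le\varepsilon+\mu(s)t/\ell$. Similarly, by Assumption~\ref{ass:geom}(2),
\[
R\,\PP(B\cap G)\le\int_0^t\E\Bigl[s(X_u)\mathbf 1_{\{f_0(X_u)<3\ell\}}\max_{1\le j\le n}|\langle\nabla f_j(X_u),V_u\rangle|\Bigr]\dd u\le\mu(s)t\sqrt{2\log(2M)}.
\]
Part~(2) follows from \eqref{eq:reduction}. \qed

\section{Construction of the target}

We use two volume estimates on $\T$. First, let $\delta\le\sqrt k/5$. By \eqref{eq:lattice}, an open Euclidean ball of radius $\delta/2$ projects injectively to $\T$, and it contains an open cube of side $\delta/\sqrt k$. Second, the unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence
\begin{equation}\label{eq:vol}
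\operatorname{vol}\{\|\theta\|<\delta/2\}\ge(\delta/\sqrt k)^k,\qquad
\operatorname{vol}\{\|\theta\|<\sqrt k/10\}\le2^{-k}.
\end{equation}
In particular, a $\delta$-separated subset of $\T$ has at most $(\sqrt k/\delta)^k$ points.

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Let $m=\lfloor d/2\rfloor$. Let $\xi_1,\dots,\xi_m$ be independent copies of a random vector $\xi\in\Lambda$ with $\PP(\xi=v)\propto e^{-|v|^2/32}$. Identify $\mathbb C^m$ with a subspace of $\R^d$ and define
\[
\Phi(\theta)=50\bigl(e^{2\pi\mathrm i\langle\xi_i,\theta\rangle}\bigr)_{i=1}^m,\qquad
\kappa(\theta)=\frac1m\sum_{i=1}^m\cos(2\pi\langle\xi_i,\theta\rangle).
\]
These are well defined on $\T$ because $\Lambda$ is self-dual. We have $|\Phi|=50\sqrt m\le36\sqrt d$ and
\begin{equation}\label{eq:kernel}
|\Phi(\theta)-\Phi(\theta')|^2=5000\,m\,\bigl(1-\kappa(\theta-\theta')\bigr).
\end{equation}
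We show that \eqref{eq:lip} and \eqref{eq:sep} both hold with positive probability.

\emph{Step 1: the Lipschitz bound.} The periodic function $z\mapsto\sum_{v\in\Lambda}e^{-|v-z|^2/32}$ has positive Fourier coefficients, so it is largest at $z=0$. Completing the square then gives $\E e^{\langle\xi,u\rangle}\le e^{8|u|^2}$. For a unit vector $u$ and an independent $g\sim\cN(0,1)$, it follows that
\[
\E e^{\langle\xi,u\rangle^2/64}=\E e^{g\langle\xi,u\rangle/\sqrt{32}}\le\E e^{g^2/4}=\sqrt2.
\]
Let $\Xi$ be the $m\times k$ matrix with rows $\xi_i$. Then $\PP(|\Xi u|>16\sqrt m)\le2^{m/2}e^{-4m}$. The unit sphere of $\R^k$ has a $\frac12$-net with at most $5^k\le5^m$ points. A union bound shows that
\begin{equation}\label{eq:op}
\|\Xi\|_{\mathrm{op}}\le32\sqrt m
\end{equation}
with probability at least $1-e^{-2m}$. On this event $\Phi$ has Lipschitz constant at most $3200\pi\sqrt m\le4000\,\ell$, and $\kappa$ has Lipschitz constant at most $64\pi$.

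\emph{Step 2: the mean of $\kappa$.} Suppose that $\|\theta\|\ge1$. By Poisson summation,
\[
\E\kappa(\theta)=\frac{\sum_{v\in\Lambda}e^{-32\pi^2|\theta+v|^2}}{\sum_{v\in\Lambda}e^{-32\pi^2|v|^2}}\le\sum_{v\in\Lambda}e^{-32\pi^2|\theta+v|^2}.
\]
Put $a=\sqrt k/10$, so that the points of $\theta+\Lambda$ are $2a$-separated. At most one of them has norm less than $a$, and its norm is at least one. For $j\ge1$, comparing volumes shows that at most $(j+2)^k$ of them have norm in $[ja,(j+1)a)$. Since $32\pi^2a^2\ge3k$,
\[
\E\kappa(\theta)\le e^{-32\pi^2}+\sum_{j\ge1}\bigl((j+2)e^{-3j^2}\bigr)^k\le\frac14.
\]

\emph{Step 3: separation.} Take a maximal $\frac1{2000}$-separated subset of $\{\|\theta\|\ge1\}$. It has at most $(2000\sqrt k)^k\le e^{d/400+o(d)}$ points. By Hoeffding's inequality, $\kappa$ exceeds $3/8$ at any given one of them with probability at most $e^{-m/128}=e^{-d/256+O(1)}$. So for large $d$ there is a realisation for which \eqref{eq:op} holds and $\kappa\le3/8$ at all these points. For this realisation,
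\[
\kappa(\theta)\le\frac38+\frac{64\pi}{2000}\le\frac12\qquad\text{whenever }\|\theta\|\ge1.
\]
Now \eqref{eq:kernel} gives \eqref{eq:sep}, because $2500\,m\ge676\,d=(13\ell)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:target}}\label{app:target}

Write $\mu=\mu^{(d)}$ and $\gamma_\theta=\cN(\Phi(\theta),I)$.

\emph{Step 1: the Poincar\'e inequality.} Let $f$ be bounded and measurable, and set $g(\theta)=\gamma_\theta(f)$. The gradient of $z\mapsto\E f(z+Z)$ is $\E[f(z+Z)Z]$. By Bessel's inequality its squared length is at most $\Var f(z+Z)$. Hence \eqref{eq:lip} gives $|\nabla g(\theta)|^2\le(4000\ell)^2\Var_{\gamma_\theta}(f)$. The eigenvalues of $-\Delta$ on $\T$ are $4\pi^2|v|^2$ for $v\in\Lambda$, so its spectral gap is at least $k$ by \eqref{eq:lattice}. The law of total variance now gives
\begin{equation}\label{eq:condvar}
\Var_\mu(f)\le\Bigl(1+\frac{(4000\ell)^2}{k}\Bigr)\int_\T\Var_{\gamma_\theta}(f)\,\dd\theta\le C\log d\int_\T\Var_{\gamma_\theta}(f)\,\dd\theta.
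\end{equation}
Applying the Gaussian Poincar\'e inequality to each $\gamma_\theta$ yields $\CP(\mu)\le C\log d$.

\emph{Step 2: distances inside the tube.} Let $D(x)=\operatorname{dist}(x,\Phi(\T))$ and $\Omega=\{D<6\ell\}$. This set is open and connected. Let $d_\Omega(x,y)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $y$. We claim that
\begin{equation}\label{eq:intrinsic}
\ell\bigl(\|\theta-\theta'\|-1\bigr)\le d_\Omega\bigl(\Phi(\theta),\Phi(\theta')\bigr)\le4000\,\ell\,\|\theta-\theta'\|.
\end{equation}
The upper bound follows from \eqref{eq:lip}. For the lower bound, take a path of length $L$ in $\Omega$ from $\Phi(\theta)$ to $\Phi(\theta')$. Cut it into $q=\lfloor L/\ell\rfloor+1$ pieces of length at most $\ell$, with endpoints $x_0,\dots,x_q$. Choose $\vartheta_i\in\T$ with $|\Phi(\vartheta_i)-x_i|<6\ell$, taking $\vartheta_0=\theta$ and $\vartheta_q=\theta'$. Then $|\Phi(\vartheta_i)-\Phi(\vartheta_{i+1})|<13\ell$, so $\|\vartheta_i-\vartheta_{i+1}\|<1$ by \eqref{eq:sep}. Thus $\|\theta-\theta'\|\le q\le L/\ell+1$, as claimed.

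\emph{Step 3: the decomposition.} Let $\delta=\sqrt k/(4\cdot10^5)$, so that $4000\,\ell\,\delta=R$. Let $\theta_1,\dots,\theta_n$ be a maximal $\delta$-separated subset of $\T$, with Voronoi partition $E_1,\dots,E_n$. The cell $E_j$ contains the open ball of radius $\delta/2$ about $\theta_j$ and lies in the closed ball of radius $\delta$. Let $p_j$ be its volume, and let $\mu_j$ be the law of $\Phi(\Theta)+Z$ given $\Theta\in E_j$. By \eqref{eq:vol}, $p_j\ge(4\cdot10^5)^{-k}\ge e^{-13k}$.

\emph{Step 4: the test functions.} Let $\eta$ be a mixture of the uniform densities on the balls $\{|x|\le\rho\}$, where $\rho$ has a smooth density compactly supported in $(\ell/2,\ell)$. Then $\eta$ is a smooth probability density supported in $\{|x|\le\ell\}$, and
\[
\int|\nabla\eta|=\E[d/\rho]\le2d/\ell=\sqrt d.
\]
With the convention $d_\Omega(x,\cdot)=\infty$ for $x\notin\Omega$, define the bounded smooth functions
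\[
f_0=\eta*\min\{D,6\ell\},\qquad f_j=\eta*\min\bigl\{d_\Omega(\,\cdot\,,\Phi(\theta_j)),\,4R\bigr\}\quad(j\ge1).
\]
The function $D$ is $1$-Lipschitz, and $d_\Omega(\cdot,\Phi(\theta_j))$ is locally $1$-Lipschitz on $\Omega$. Since $\Delta(\eta*F)=\sum_i\partial_i\eta*\partial_iF$, we obtain
\begin{equation}\label{eq:derivs}
|\nabla f_j|\le1\quad\text{and}\quad|\Delta f_j|\le\sqrt d\qquad
\begin{cases}\text{on }\R^d&\text{if }j=0,\\ \text{on }\{D<5\ell\}&\text{if }j\ge1.\end{cases}
\end{equation}
Moreover $|f_0-\min\{D,6\ell\}|\le\ell$, so
\begin{equation}\label{eq:inclusion}
\{D\le\ell\}\subset\{f_0\le2\ell\},\qquad\{f_0<3\ell\}\subset\{D<4\ell\}.
\end{equation}
As $\PP(|Z|>\ell)\le e^{-d/2}\le2^{-k}$, conditions (1) and (2) of Assumption~\ref{ass:geom} follow.

For condition (3), note that $R\ge\ell$ once $d$ is large. Let $x=\Phi(\theta)+z$ with $|z|\le\ell$. Every $y$ with $|y-x|\le\ell$ satisfies $d_\Omega(y,\Phi(\theta))\le2\ell$. If $\theta\in E_j$, then \eqref{eq:intrinsic} gives $f_j(x)\le R+2\ell\le3R$. If instead $\|\theta-\theta_j\|\ge\sqrt k/10$, it gives $d_\Omega(y,\Phi(\theta_j))\ge10R-3\ell\ge4R$ for all such $y$, so $f_j(x)=4R$. By \eqref{eq:vol},
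\[
\mu_j(f_j>3R)\le2^{-k},\qquad\mu(f_j<4R)\le2^{-k}+2^{-k}=\varepsilon.
\]
This completes the proof. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The function $s$ is $C^2$ with $s\ge1$, and $\mu(s)\le1+\E(|Z|/\varrho)^3\le4$. It also satisfies $|\nabla s|\le3\varrho s$ and $|x|\le21\varrho\,s(x)$. We have $\nabla\log\mu(x)=-x+b(x)$, where $b(x)$ is the conditional mean of the centre given $x$. In particular $|b|\le\varrho$.

Let $g(x)=-1/|x|$. For $|x|\ge10\varrho$,
\[
\cL g(x)\le\frac{s(x)}{|x|^2}\Bigl(\frac d{|x|}-|x|+4\varrho\Bigr)\le-\frac{s(x)}{2|x|}\le-\frac1{42\varrho}.
\]
By Dynkin's formula, the hitting time $\tau$ of $\{|x|\le10\varrho\}$ has mean at most $4.2$ from every starting point. Hence $\PP_x(\tau>51)\le1/12$ for all $x$.

Now start from a point $y$ with $|y|\le10\varrho$. Until it leaves $\{|x|<20\varrho\}$, the process $X$ agrees with the Langevin diffusion $X^\circ$ for $\mu$, which satisfies
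\[
X^\circ_t=e^{-t}y+\int_0^te^{u-t}b(X^\circ_u)\,\dd u+e^{-t}\sqrt2\int_0^te^u\,\dd \mathsf B_u
\]
for a Brownian motion $\mathsf B$. The first two terms have total norm at most $10\varrho$. By Doob's inequality, the probability of leaving before time one is at most $(e^2-1)d/(100\varrho^2)\le1/12$.

Let $q$ be the sub-probability density of $X_1$ on the event of not leaving. Let $p\le1$ be the density at time one of the Ornstein--Uhlenbeck process started at $y$. Girsanov's theorem and $|b|\le\varrho$ give $\int q^2/p\le e^{\varrho^2/2}$. On $\{|x|\le20\varrho\}$ we have $\mu\ge e^{-C\varrho^2}$, so $\int q^2/\mu\le e^{C\varrho^2}$.

Since $s\ge1$, the spectral gap of $X$ is at least $1/\CP(\mu)$. Started from $q/\int q$, the process is therefore within $1/12$ of $\mu$ at all times after $C\varrho^2\CP(\mu)$. We apply the strong Markov property at $\tau$ and add the three errors. This gives $\sup_x\|\delta_xP_t-\mu\|_{\TV}\le1/4$ at $t=52+C\varrho^2\CP(\mu)$. Finally, $\CP(\mu)\ge1$ because each coordinate has variance at least one, and the claim follows. \qed

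\section{Proof of Theorem~\ref{thm:rwm}}\label{app:rwm}

We keep the notation of Appendices~\ref{app:general} and~\ref{app:target}. The lower bound is proved separately for large and small step sizes.

\subsection{Large steps}

Let $w=s\mu$, let $q_h$ be the symmetric proposal density, and let $S=\{|x|\le38\sqrt d\}$. Then $\mu(S^c)\le e^{-d/2}$. In stationarity, accepted moves that start in $S$ occur at rate
\[
F=\int_S\int_{\R^d}\min\{w(x),w(y)\}\,q_h(x,y)\,\dd y\,\dd x.
\]
For $|z|\le76\sqrt d$, standard Gaussian and chi-squared tail bounds give
\[
\PP(|z+hZ|\le|z|)\le\PP(|Z|^2<d/2)+\PP(\langle z,Z\rangle\le-hd/4)\le e^{-d/16}+e^{-ch^2d}.
\]
For $|z|>76\sqrt d$, the event $z+hZ\in S$ forces the angle between $Z$ and $-z$ to be at most $\pi/6$. It therefore has probability at most $e^{-d/16}+e^{-3d/16}$.

In the definition of $F$, bound the minimum by $w(x)$ when $|y|\le|x|$, and by $w(y)$ otherwise. Using the symmetry of $q_h$ for the second part, we get
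\[
F\le\mu(s)\bigl(3e^{-d/16}+2e^{-ch^2d}\bigr).
\]
So there is a universal $C_1\ge1$ such that $F\le C\mu(s)/d^2$ whenever $h^2\ge C_1(\log d)/d$. The event $B$ requires at least one accepted move, so $\PP(B)\le e^{-d/2}+tF$. By \eqref{eq:reduction}, $\cK(s,M_d)\ge cd^2$ for these step sizes.

\subsection{Small steps}

Suppose that $h^2<C_1(\log d)/d$. We check the hypotheses of Lemma~\ref{lem:rev} with $\sigma^2=2(h^2+h^4d)$. Acceptance probabilities are at most one, so
\[
\Gamma f(x)\le s(x)\,\E\bigl(f(x+hZ)-f(x)\bigr)^2,\qquad
\Psi_\lambda f(x)\le s(x)\,\E\bigl[\cosh\bigl(\lambda(f(x+hZ)-f(x))\bigr)-1\bigr].
\]
We use the following consequence of the divergence theorem. If $|\Delta f|\le\sqrt d$ on the ball of radius $\rho$ about $x$, then the mean of $f$ over its boundary differs from $f(x)$ by at most $\rho^2/(2\sqrt d)$.

By this fact and \eqref{eq:derivs}, the mean of $f_0(x+hZ)-f_0(x)$ is at most $h^2\sqrt d/2$ in absolute value. Its variance is at most $h^2$, by the Gaussian Poincar\'e inequality. Hence $\Gamma f_0\le2\sigma^2s$.

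Now let $j\ge1$ and $f_0(x)<3\ell$. Let $\Pi$ be the projection onto $\{|z|\le\ell\}$, and put
\[
\varphi(z)=f_j(x+\Pi(hz))-f_j(x).
\]
By \eqref{eq:derivs} and \eqref{eq:inclusion}, $\varphi$ is $h$-Lipschitz, and $\beta=\E\varphi(Z)$ satisfies $|\beta|\le h^2\sqrt d/2$. Note that $\lambda^2=(2600)^2k/d$, so $\lambda^2\ge4/d$, and $\lambda^2\sigma^2\le1$ for large $d$. Gaussian concentration gives
\[
\E\cosh(\lambda\varphi(Z))-1\le\cosh(\lambda\beta)\,e^{\lambda^2h^2/2}-1\le e^{\lambda^2\sigma^2/4}-1\le\tfrac12\lambda^2\sigma^2.
\]
The increment $f_j(x+hZ)-f_j(x)$ equals $\varphi(Z)$ unless $h|Z|>\ell$. Since $0\le f_j\le4R$ and $h\le1$, the latter event contributes at most
\[
e^{4\lambda R}\,\PP(h|Z|>\ell)\le e^{208k}e^{-d/(2h^2)}\le e^{-d/(4h^2)}\le\frac{4h^2}{d}\le\tfrac12\lambda^2\sigma^2.
\]
Thus $\Psi_\lambda f_j\le\sigma^2\lambda^2s$ on $\{f_0<3\ell\}$.

Lemma~\ref{lem:rev} and \eqref{eq:reduction} now give $\cK(s,M_d)\ge cd/\sigma^2$. We have $\sigma^2\le C(\log d)^2/d$ throughout the present range of $h$, and $\sigma^2\le4/d$ if $h\le d^{-1/2}$. This proves part~(1).

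\subsection{The upper bound}

Let $s=1$ and $h=d^{-1/2}$. For a probability density $\pi$, write
\[
\mathcal E_\pi(f)=\frac12\iint\min\{\pi(x),\pi(y)\}\,q_h(x,y)\,(f(x)-f(y))^2\,\dd x\,\dd y
\]
for the Dirichlet form of random walk Metropolis with target $\pi$. With this step size, the spectral gap for a standard Gaussian target is at least $c/d$ \citep[Theorem~1]{ALPW}. The minimum of two averages is at least the average of the minima. So, by \eqref{eq:condvar},
\[
\mathcal E_\mu(f)\ge\int_\T\mathcal E_{\gamma_\theta}(f)\,\dd\theta\ge\frac cd\int_\T\Var_{\gamma_\theta}(f)\,\dd\theta\ge\frac{c}{d\log d}\Var_\mu(f).
\]
This is the claimed spectral gap. As in \eqref{eq:benchmark}, it gives $\cK(1,M_d)\le C\,d\log d\,\log(4M_d)\le Cd^2$. \qed

\end{document}
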